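# ML²S: Asymptotic Lower Bounds for Minimum Length Link Scheduling Under the Physical Interference Model

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how well Minimum Length Link Scheduling (ML²S) can be solved when the optimal schedule is long. We fix any path-loss exponent, any noise level and any SINR threshold above one, and prove two lower bounds. First, unless P = NP, no polynomial-time algorithm schedules $n$ links in $1.002\cdot\mathrm{OPT}+o(n)$ slots. Second, there are arbitrarily large instances whose shortest schedule is $4/3$ times as long as their shortest fractional schedule. Both bounds hold for unit-length links in a bounded region of the plane, under uniform, linear or adjustable power. We also show that $4/3$ is the exact asymptotic worst case for links of length at least one in a bounded region, provided the powers are adjustable or their ratio is $2^{o(n)}$. With exponentially spread powers, the gap can approach $2$.

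## I. Introduction

A wireless network shares its channel by dividing time into slots. Under the physical interference model, a transmission succeeds when its signal to interference-plus-noise ratio (SINR) reaches a threshold. The problem ML²S asks for the fewest slots that serve every link once. In its fractional version FML²S, the airtime of a link may be split. For unit demands, we denote the two optima by $\mathrm{OPT}$ and $\mathrm{OPT}_f$.

Xu, Cao and Li [1] gave grid-based algorithms for both problems under linear power. The two algorithms have the same ratio $(K+1)^2\omega$, where $K$ and $\omega$ depend on the channel parameters. Both analyses compare a schedule with the load of one grid cell, so they also show that $\mathrm{OPT}\le (K+1)^2\omega\cdot\mathrm{OPT}_f$. The lower bound in [1] is a reduction from Partition that separates two slots from three.

This leaves much room for improvement. Bin packing has the same kind of reduction, yet it can be solved within an additive logarithmic term of its fractional optimum [2]. One might therefore hope for a ratio of $1+o(1)$ in heavily loaded networks. We show that this is impossible in each of the following settings.

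**Linear and Uniform Power Control:** The power of a link is determined by its length. Our lower bounds use links of a single length, so they cover all such rules at once.

**Arbitrary Power Control:** The powers are part of the input, as in the integer program of [1]. This includes the previous setting.

**Adjustable Power Control:** The scheduler chooses any positive powers in each slot.

Our results are as follows, for every fixed SINR threshold above one.

- ML²S has no asymptotic approximation scheme unless P = NP (Theorem 1). This holds even when no slot can contain four links.
- There are $3N$ unit-length links with $\mathrm{OPT}=2N$ and $\mathrm{OPT}_f=3N/2$, for every $N$ (Theorems 2 and 3). Hence no analysis that compares a schedule with a lower bound on $\mathrm{OPT}_f$, as that of [1] does, can give an asymptotic ratio below $4/3$.
- These examples are extremal. For links of length at least one in a bounded region, $\mathrm{OPT}\le(4/3+o(1))\mathrm{OPT}_f$ if the powers are adjustable or their ratio is $2^{o(n)}$ (Theorem 4). The condition on the ratio cannot be relaxed to $2^{O(n)}$ (Theorem 5).

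Section II defines the model and states the hardness result. Sections III and IV construct the examples, Section V proves the matching upper bound, and Section VI treats widely spread powers. Section VII reviews earlier work and Section VIII concludes.

## II. Network Model

We are given $n$ links in the plane. Link $u$ has sender $s_u$, receiver $r_u$ and power $P_u$. We fix a path-loss exponent $\kappa>0$, a reference loss $\eta>0$, a noise power $\xi\ge0$ and a threshold $\sigma>1$. A set $I$ of links is *independent* if every $u\in I$ satisfies

$$\eta P_u\|s_ur_u\|^{-\kappa}\ \ge\ \sigma\Big(\xi+\sum_{v\in I\setminus\{u\}}\eta P_v\|s_vr_u\|^{-\kappa}\Big).\tag{1}$$

Under adjustable power, $I$ is independent if (1) holds for some positive powers. We assume that every single link is independent.

$\mathrm{OPT}$ is the least number of independent sets that partition the links. The fractional optimum is

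$$\mathrm{OPT}_f=\min\Big\{\sum_I\gamma_I:\ \sum_{I\ni u}\gamma_I=1\ \text{ for all }u,\quad \gamma\ge0\Big\},\tag{2}$$

where $I$ ranges over the nonempty independent sets.

For a set of unit-length links, let $M_{uv}=\|s_vr_u\|^{-\kappa}$ for $u\ne v$, and let $M_{uu}=0$. We use two tests.

- **Common power $P>\sigma\xi/\eta$.** Put $\theta=1/\sigma-\xi/(\eta P)$. The set is independent if and only if every row sum of $M$ is at most $\theta$.
- **Adjustable power.** Put $\theta=1/\sigma$. The set is independent if the spectral radius satisfies $\rho(M)<\theta$, and is not independent if $\rho(M)>\theta$. For the first claim, use a large multiple of the Perron vector as powers. For the second, (1) gives $Mp\le\theta p$ for a positive vector $p$.

In both cases $0<\theta<1$. Put $d=\theta^{-1/\kappa}>1$. Two links $u,v$ can share a slot under common power exactly when $\|s_ur_v\|$ and $\|s_vr_u\|$ are both at least $d$. Under adjustable power, they can if the product of these distances exceeds $d^2$, and cannot if it is below $d^2$. In particular, *two small perturbations of the same unit link always conflict*.

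The model of [1] also requires $\eta<r^\kappa$, where $r$ is the smallest distance between nodes. This can be met by scaling up all distances and powers, which changes no SINR. For the instances of Theorems 1–3, a factor polynomial in $n$ suffices.

**Complexity of the problem ML²S:**

**Theorem 1.** *Fix rational channel parameters with $\sigma>1$. Assume either a fixed rational common power $P>\sigma\xi/\eta$ or adjustable power. Unless P = NP, no polynomial-time algorithm always finds a schedule of length at most $1.002\cdot\mathrm{OPT}+o(n)$. This holds for unit-length links in a disk of constant radius, with coordinates of $O(\log n)$ bits, such that every independent set has at most three links.*

The proof is in the appendix. On these instances, (2) is an explicit linear program with $O(n^3)$ variables, so FML²S is solvable in polynomial time.

## III. Linear and Uniform Power Control

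Suppose that any two of three links can share a slot, but all three cannot. Then $\mathrm{OPT}=2$ and $\mathrm{OPT}_f=3/2$. Repeating this triple does not by itself give an asymptotic gap. Distant copies share slots, and identical copies exchange partners. We will superimpose $N$ slightly twisted copies so that links of different copies always conflict.

Identify the plane with $\mathbb C$, and let $\zeta=e^{2\pi\mathrm i/3}$. Fix real constants $\mu>1/(2\sqrt3)$ and $\lambda$. For $k\in\mathbb Z_3$ and small real $t,h$, let $\ell_k(t,h)$ be the unit link with

$$s=\zeta^k\big(\mu+h+\mathrm i\lambda t-\tfrac{\mathrm i}{2}e^{\mathrm it}\big),\qquad r=\zeta^k\big(\mu+h+\mathrm i\lambda t+\tfrac{\mathrm i}{2}e^{\mathrm it}\big).$$

At $t=h=0$, the three links are alternate sides of an equiangular hexagon.

Consider the links $\ell_k(t,h)$ and $\ell_{k+1}(t',h')$. Let $D_-$ be the distance from the first receiver to the second sender. Let $D_+$ be the distance from the first sender to the second receiver. Put $d_\pm=\sqrt3\mu\pm\frac12$.

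**Lemma 1.** *If $t,t'=O(\delta)$ and $h,h'=O(\delta^2)$, then*

$$\log\frac{D_\pm}{d_\pm}=\frac{2\lambda\mp\sqrt3}{4d_\pm}(t'-t)+\frac{\sqrt3}{2d_\pm}(h+h')+b_\pm(t^2+t'^2)+\frac{\lambda^2+1/4}{d_\pm^2}\,tt'+O(\delta^3),$$

*where $b_\pm$ are constants.*

*Proof.* Let $\psi=e^{\pi\mathrm i/3}$ and $w_\pm=\psi(\mathrm i\lambda\mp\frac12)$. After multiplying all points by $\zeta^{-k}\bar\psi$, we have $D_\pm=|Z_\pm|$, where

$$\begin{aligned}Z_\pm&=\psi\big(\mu+h'+\mathrm i\lambda t'\pm\tfrac{\mathrm i}2e^{\mathrm it'}\big)-\bar\psi\big(\mu+h+\mathrm i\lambda t\mp\tfrac{\mathrm i}2e^{\mathrm it}\big)\\&=\mathrm id_\pm+w_\pm t'+\bar w_\pm t+\psi h'-\bar\psi h\mp\tfrac{\mathrm i}4(\psi t'^2+\bar\psi t^2)+O(\delta^3).\end{aligned}$$

Write $Z_\pm=\mathrm id_\pm+X$. Then

$$\log\frac{|Z_\pm|}{d_\pm}=\frac{\operatorname{Im}X}{d_\pm}+\frac{\operatorname{Re}X^2}{2d_\pm^2}+O(\delta^3).$$

Now use $\operatorname{Im}w_\pm=(2\lambda\mp\sqrt3)/4$ and $|w_\pm|^2=\lambda^2+1/4$. The terms $t^2$ and $t'^2$ have the same coefficient, namely $b_\pm=\mp1/(8d_\pm)+\operatorname{Re}(w_\pm^2)/(2d_\pm^2)$. ∎

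**Theorem 2.** *Fix a common power $P>\sigma\xi/\eta$. For every $N$, there are $3N$ unit-length links in a disk of constant radius with $\mathrm{OPT}=2N$ and $\mathrm{OPT}_f=3N/2$.*

*Proof.* Choose $\mu$ so that $d_-=d$, and take $\lambda=-\sqrt3/2$. For small perturbations we have $D_+>d$. So two links with different indices $k$ can share a slot exactly when $F=\log(D_-/d)$ is nonnegative. By Lemma 1,

$$F=c_1(h+h')+c_2(t^2+t'^2)+c_3tt'+O(\delta^3),\qquad c_1,c_3>0.\tag{3}$$

For $j=1,\dots,N$, let *copy $j$* consist of the three links $\ell_k(t_j,h_j)$, where

$$t_j=j\varepsilon,\qquad c_1h_j=-\Big(c_2+\frac{c_3}2\Big)t_j^2+\frac{c_3\varepsilon^2}8.$$

For links from copies $j$ and $j'$, equation (3) with $\delta=N\varepsilon$ gives

$$F=\frac{c_3\varepsilon^2}2\Big(\frac12-(j-j')^2\Big)+O(N^3\varepsilon^3).$$

Take $\varepsilon=c/N^3$ with a small constant $c$. Then $F>0$ if $j=j'$, and $F<0$ otherwise. Links with the same index $k$ conflict, because they are perturbations of one link. Thus two links can share a slot exactly when they belong to the same copy.

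A whole copy is not independent, since its row sums are close to $d_-^{-\kappa}+d_+^{-\kappa}>\theta$. Each copy therefore needs two slots of its own, and $\mathrm{OPT}=2N$.

Giving weight $1/2$ to each pair inside a copy yields a fractional schedule of length $3N/2$. This is optimal, because no independent set has three links. ∎

## IV. Adjustable Power Control

A scheduler that chooses powers can balance the two cross distances of a pair. We compensate by changing the two constants of the construction.

**Theorem 3.** *Under adjustable power, for every $N$ there are $3N$ unit-length links in a disk of constant radius with $\mathrm{OPT}=2N$ and $\mathrm{OPT}_f=3N/2$.*

*Proof.* Choose $\mu$ so that $d_-d_+=d^2$, that is, $3\mu^2=d^2+1/4$. Choose $\lambda$ to solve the linear equation

$$\frac{2\lambda+\sqrt3}{d_-}+\frac{2\lambda-\sqrt3}{d_+}=0.$$

A pair with different indices $k$ is independent if $F=\log(D_-D_+/d^2)$ is positive, and is not independent if $F$ is negative. Adding the two expansions in Lemma 1 shows that $F$ again has the form (3).

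The row sums of a whole copy are close to $d_-^{-\kappa}+d_+^{-\kappa}\ge2\theta$, so its spectral radius exceeds $\theta$. The rest of the proof of Theorem 2 applies unchanged. ∎

## V. Rounding a Fractional Schedule

In this section, all links have length at least $1$, and any two nodes are within distance $D\ge2$. The powers are either given, with largest ratio at most $\Gamma$, or adjustable, in which case we put $\Gamma=1$. Hidden constants depend only on $\kappa$.

Deleting one link from a slot leaves enough slack to replace the others by nearby links. This costs a factor $k/(k-1)$ for a slot with $k$ links, which is at most $4/3$ when $k\ge4$. Pairs and triples are too expensive to treat in this way, so we keep some of them intact.

### A. Types and safe patterns

Let $\delta=cD^{-2\kappa}$, where $c$ is a small constant. Divide the plane into cells of side $\delta/D$, and divide given powers into classes of ratio $1+\delta$. The *type* of a link consists of its sender's cell, its receiver's cell and, for given powers, its power class. The number $m$ of nonempty types satisfies

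$$m\le n,\qquad m=O\big(D^{8+10\kappa}\log(2\Gamma)\big).$$

The *pattern* of a set is the vector counting its links of each type. A pattern is *safe* if every set of links with at most these counts is independent. The pattern of a single link is safe.

**Lemma 2.** *Let $I$ be independent with $|I|\ge2$. Then $|I|\le D^\kappa+1$, and the powers in $I$ differ by a factor of at most $D^\kappa$. For every $z\in I$, the pattern of $I\setminus\{z\}$ is safe.*

*Proof.* For distinct $u,v\in I$, inequality (1) gives $P_v\|s_vr_u\|^{-\kappa}\le P_u$. Hence $P_v\le D^\kappa P_u$. By symmetry $P_u\le D^\kappa P_v$, and so $\|s_vr_u\|\ge1/D$. Applying (1) to a link of least power gives $(|I|-1)D^{-\kappa}\le1$.

The noise plus interference at $r_u$ is at most $\eta P_u$. The link $z$ contributes at least $\eta P_zD^{-\kappa}\ge\eta P_uD^{-2\kappa}$ to it. Deleting $z$ therefore raises every remaining SINR to at least $\sigma/(1-D^{-2\kappa})$.

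Now replace each remaining link by one of the same type. Under adjustable power, the replacement inherits the old power. Every sender-to-receiver distance was at least $1/D$ and changes by at most $3\delta/D$. So every signal and interference term changes by a factor $1\pm O(\delta)$. For small $c$, every SINR remains at least $\sigma$. ∎

### B. Keeping pairs and triples

Let $\gamma$ be a basic optimal solution of (2). Its support consists of at most $n$ sets, whose incidence vectors are linearly independent. View the pairs in the support as the edges of a graph on the links. By linear independence, each component has at most as many edges as vertices. It is therefore a tree or contains exactly one cycle.

Fix an integer $L\ge1$. We can delete at most $2n/L$ vertices so that every remaining component has at most $L$ vertices. First delete one cycle vertex from each component that has a cycle and more than $L$ vertices. Then root the trees, and repeatedly delete a lowest vertex whose subtree has more than $L$ vertices. Each of these two stages deletes at most $n/L$ vertices.

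Call a pair *retained* if it avoids the deleted vertices. The other pairs have total weight at most $2n/L$. Define

$$y_I=\begin{cases}\frac23\gamma_I&\text{if $I$ is a retained pair},\\[2pt] \frac13\gamma_I&\text{if }|I|=3,\\[2pt] 0&\text{otherwise.}\end{cases}$$

**Lemma 3.** *There is a random family $\mathcal M$ of disjoint sets from the support such that $\Pr[I\in\mathcal M]=y_I$ for all $I$. Moreover, if $n_j$ is the number of links of type $j$ not covered by $\mathcal M$, then*

$$\mathbb E\sum_j|n_j-\mathbb En_j|\le9L\sqrt{mn}.$$

*Proof.* **Triples.** Each triple $I$ in the support draws an independent exponential clock of rate $\gamma_I$. It *wins* if its clock is earlier than those of all other support triples that meet it. The triples meeting $I$, including $I$ itself, have total weight at most $3$. So $I$ wins with probability at least $\gamma_I/3$. Using an independent coin, we accept a winner with the probability that makes $\Pr[I\in\mathcal M]=\gamma_I/3$.

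**Pairs.** We process the retained pairs in a fixed order, described below. A pair $I=\{u,v\}$ is *available* if neither link is covered when its turn comes. Let $\pi_I$ be the unconditional probability of this event. Using an independent coin, we accept an available pair with probability $y_I/\pi_I$. This gives the required marginal, provided that $\pi_I\ge y_I$.

We verify this by induction. Let $p_u$ be the total $\gamma$-weight of the earlier retained pairs containing $u$. The triples containing $u$ have weight at most $1-p_u-\gamma_I$. Hence $u$ is already covered with probability at most

$$\tfrac13(1-p_u-\gamma_I)+\tfrac23p_u=\tfrac13(1+p_u-\gamma_I).$$

The same bound holds for $v$, so

$$\pi_I\ge\tfrac23\gamma_I+\tfrac13(1-p_u-p_v).$$

It suffices to choose an order in which $p_u+p_v\le1$ always holds.

In a tree, proceed outward from a root. Each edge then has an endpoint that no earlier edge touches, so the condition holds. In a component with a cycle, let $I$ be a heaviest cycle edge. Process the rest of the cycle along its path, then $I$, and then the remaining edges outward. Only $I$ needs checking. If $J$ and $J'$ are its neighbors on the cycle, then

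$$p_u+p_v=\gamma_J+\gamma_{J'}\le\gamma_J+\gamma_I\le1.$$

**Concentration.** The outcome depends on at most $n$ independent variables: a clock and coin for each triple, and a coin for each pair.

Resampling the variable of a triple $I$ changes the acceptance of at most four triples. These are $I$ itself and, at each link of $I$, the earliest triple other than $I$. Thus at most twelve links change status before the pairs are processed. The effect stays inside their components, so at most $12L$ links change status in the end. Resampling the coin of a pair affects at most $L$ links.

The Efron–Stein inequality states that $\operatorname{Var}f\le\frac12\sum_i\mathbb E(f-f^{(i)})^2$, where $f^{(i)}$ is obtained by resampling the $i$-th independent variable. Summing it over the types gives $\sum_j\operatorname{Var}n_j\le72L^2n$. The Cauchy–Schwarz inequality completes the proof. ∎

**Theorem 4.** *Suppose that all links have length at least $1$ and all nodes are within distance $D\ge2$ of each other. Let the powers be given with ratio at most $\Gamma$, or adjustable with $\Gamma=1$. Then*

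$$\mathrm{OPT}\le\left(\frac43+O\bigg(\Big(\frac{D^{8+14\kappa}\log(2\Gamma)}{n}\Big)^{1/4}\bigg)\right)\mathrm{OPT}_f.$$

*Proof.* By Lemma 3, some outcome satisfies

$$|\mathcal M|+\sum_j|n_j-\mathbb En_j|\le\sum_Iy_I+9L\sqrt{mn}.$$

Fix this outcome and give each member of $\mathcal M$ its own slot.

We next cover the counts $n_j$ fractionally by safe patterns. For every support set $I$ with $|I|\ge2$ and every $z\in I$, give weight $(\gamma_I-y_I)/(|I|-1)$ to the pattern of $I\setminus\{z\}$. Each singleton $I$ keeps its weight $\gamma_I$.

Link $u$ is uncovered with probability $\sum_{I\ni u}(\gamma_I-y_I)$. Hence these weights cover exactly $\mathbb En_j$ links of type $j$. To cover $n_j$, add weight $|n_j-\mathbb En_j|$ to the singleton pattern of type $j$.

The program that covers $(n_j)$ by safe patterns has $m$ constraints. It therefore has an optimal solution with at most $m$ positive weights. Rounding these up costs at most $m$ and gives a schedule for the uncovered links.

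It remains to add up the costs. A set $I$ with $|I|\ge2$ contributes

$$y_I+\frac{|I|}{|I|-1}(\gamma_I-y_I).$$

This equals $\frac43\gamma_I$ for a retained pair or a triple, and is at most $\frac43\gamma_I$ for a larger set. For any other pair it equals $2\gamma_I$. Consequently,

$$\mathrm{OPT}\le\frac43\mathrm{OPT}_f+\frac{4n}{3L}+9L\sqrt{mn}+m.$$

With $L=\lceil(n/m)^{1/4}\rceil$, the last three terms total $O(m^{1/4}n^{3/4})$. Finally, Lemma 2 gives $\mathrm{OPT}_f\ge n/(D^\kappa+1)$. Substituting the bound on $m$ proves the theorem. ∎

Theorems 2–4 show that the worst asymptotic ratio $\mathrm{OPT}/\mathrm{OPT}_f$ is exactly $4/3$ when $D$ is a sufficiently large constant and $\log\Gamma=o(n)$. Under uniform, linear or adjustable power, this remains true when $D$ grows as a sufficiently small power of $n$.

## VI. Arbitrary Power Control

Widely spread powers provide a simpler way to separate copies, and they produce a larger gap.

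**Theorem 5.** *Fix $k\ge3$. For every $N$, there are $n=kN$ unit-length links in a disk whose radius is independent of $N$, with given powers of ratio $2^{O(n)}$, such that $\mathrm{OPT}/\mathrm{OPT}_f=2(k-1)/k$.*

*Proof.* For $j=0,\dots,k-1$, place a sender at $ae^{2\pi\mathrm ij/k}$ and its receiver at $(a+1)e^{2\pi\mathrm ij/k}$. The common row sum of $M$ decreases continuously from $k-1$ to $0$ as $a$ grows from $0$.

Choose $a$ so that this sum is slightly above $1/\sigma$, but falls below $1/\sigma$ when any term is omitted. At every sufficiently large common power, any $k-1$ of the links are independent, while all $k$ are not.

Superimpose $N$ copies, increasing the power by a factor $2D^\kappa$ from each copy to the next. Here $D\ge2$ bounds the diameter. By Lemma 2, no slot contains links from two copies. Hence $\mathrm{OPT}=2N$ and $\mathrm{OPT}_f=Nk/(k-1)$. ∎

Already $k=4$ gives the ratio $3/2$. So the condition $\log\Gamma=o(n)$ for the bound $4/3+o(1)$ cannot be replaced by $\log\Gamma=O(n)$.

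## VII. Literature Review

Goussevskaia, Oswald and Wattenhofer [3] introduced the Partition reduction for uniform power that is adapted in [1]. It gives an absolute hardness factor of $3/2$, but does not exclude a schedule of length $\mathrm{OPT}+1$. Tonoyan [4] gave a constant approximation for linear power, and hardness within a factor below $3/2$ in some metric spaces. Lin and Schalekamp [5] proved NP-hardness in the plane for adjustable power and $\kappa\ge3$. With arbitrary gain matrices, scheduling is as hard as graph coloring [6]. We know of no earlier asymptotic hardness result for equal-length links in the plane.

Halldórsson and Tonoyan [7] noted a five-link example with a gap between integral and fractional schedules. Ricardo, de Rezende and Barbosa [8] studied this gap experimentally. One of their examples contains a triple like the one at the start of Section III. Our contribution there is to superimpose arbitrarily many such triples at one length and one power.

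Several of our tools come from packing problems. Encoding an equation by two opposite inequalities is due to Woeginger [9]; see also the corrected analysis by Ray [10]. Our labels adapt the reductions of Garey and Johnson [11] from three-dimensional matching to 4-Partition and 3-Partition. Rounding to finitely many types goes back to [12], and Bansal, Eliáš and Khan [13] treat two-item bins separately by matching. The exponential clocks in Lemma 3 follow [14], and the acceptance rule for pairs is standard in online contention resolution [15].

## VIII. Conclusions

For fixed channel parameters with $\sigma>1$, the ratio of [1] cannot be improved to $1+o(1)$ in polynomial time unless P = NP. Relative to the fractional optimum, it cannot be improved below $4/3$. The value $4/3$ is asymptotically exact in bounded regions when powers are adjustable or subexponentially spread.

The instances in Theorems 1–3 have inverse-polynomial SINR margins. Vanishing margins are necessary in bounded regions. If the schedule may use a threshold smaller by a fixed factor, the pattern of every independent set becomes safe for a fine enough grid. For fixed $D$ and $\Gamma$, rounding then gives length $\mathrm{OPT}_f+O(1)$.

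Two questions remain open. The first is the exact asymptotic approximation threshold, since we have no reason to think that $1.002$ is tight. The second is whether the bound $4/3$ holds for equal-length links spread over an unrestricted area.

## Appendix

### Proof of Theorem 1

We first show that three links can test a linear equation.

**Lemma 4.** *Let $A_0,A_1,A_2$ be lists containing $n$ items in total. Each item has an integer label of absolute value at most $N$, where $N\ge n$. In either setting of Theorem 1, one can construct in polynomial time one unit link per item, so that the nonempty independent sets are exactly:*

1. *single links;*
2. *pairs from different lists;*
3. *triples with one item from each list whose labels sum to zero.*

*The links lie in a disk of constant radius and have rational coordinates of $O(\log N)$ bits.*

We prove the lemma below. We also use the following theorem of Chlebík and Chlebíková [16], restated as Theorem 1 of [10]. Let $|X|=|Y|=|Z|=q$, and let $T\subseteq X\times Y\times Z$ contain each element in exactly two triples. Let $\nu$ be the largest number of disjoint triples in $T$. It is NP-hard to distinguish $\nu\ge0.97933q$ from $\nu\le0.96901q$.

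By taking disjoint copies, we may assume that $q$ is even and large. Identify each of $X,Y,Z$ with $\{1,\dots,q\}$. Create the following $7q$ items, with vector labels.

| Item | Label | List |
|---|---|---|
| $x\in X$ | $(x,0,0)$ | $A_0$ |
| $y\in Y$ | $(0,y,0)$ | $A_1$ |
| $z\in Z$ | $(0,0,z)$ | $A_0$ if $z\le q/2$, otherwise $A_1$ |
| $\tau^+$, for $\tau=(x,y,z)\in T$ | $(x,y,-z)$ | $A_1$ if $z\le q/2$, otherwise $A_0$ |
| $\tau^-$, for $\tau=(x,y,z)\in T$ | $(-x,-y,0)$ | $A_2$ |

Encode a label $(i,j,k)$ as the integer $i+10qj+100q^2k$. Three encoded labels sum to zero exactly when the vectors do. The lists have sizes $5q/2$, $5q/2$ and $2q$. Apply Lemma 4.

Inspecting the third coordinate shows that the independent triples are of two kinds:

- $\{x,y,\tau^-\}$, where $\tau$ begins with $(x,y)$;
- $\{z,\tau^+,\tilde\tau^-\}$, where $\tau$ ends with $z$, and $\tau$ and $\tilde\tau$ have the same first two coordinates.

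*The maximum number of disjoint independent triples is $q+\nu$.* Given a maximum matching, use the first kind for each of its $\nu$ triples. For each $z$, choose a triple $\tau$ through $z$ outside the matching, and use $\{z,\tau^+,\tau^-\}$. This gives $q+\nu$ disjoint independent triples.

Conversely, take any disjoint family of independent triples. By permuting items of $A_2$ with equal labels, we may assume that $\tilde\tau=\tau$ in every set of the second kind. For each $z$, at most two sets contain an item $\tau^-$ with $\tau$ through $z$, and at most one of them is of the second kind. Whenever there are two, select one of the first kind. The selected triples $\tau$ are disjoint in all three coordinates. Hence the family has at most $q+\nu$ members.

A schedule thus has at most $q+\nu$ slots with three links, and its other slots have at most two. Therefore

$$\mathrm{OPT}\ge\frac{7q-(q+\nu)}2=3q-\frac\nu2.$$

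After removing $q+\nu$ independent triples, the lists have sizes $3q/2-\nu$, $3q/2-\nu$ and $q-\nu$. Pair the remaining items of $A_2$ alternately with items of $A_0$ and $A_1$. Then pair $A_0$ with $A_1$. At most one item is left over, so

$$\mathrm{OPT}=\lceil3q-\nu/2\rceil.$$

It is therefore NP-hard to distinguish $\mathrm{OPT}\le2.51034q+1$ from $\mathrm{OPT}\ge2.51549q$. Since $1.002\cdot2.51034<2.5154$ and $n=7q$, the theorem follows. ∎

### Proof of Lemma 4

We choose three base links. The links of list $A_k$ will be small perturbations of base link $k$, so two links from the same list conflict. In both constructions, every entry of the base matrix $M$ is strictly below $\theta$. Hence pairs from different lists are independent, and only triples remain to be checked.

Let $S$ denote the label sum of a triple. Put $\varepsilon=c/N^3$ for a sufficiently small constant $c$.

**Common power.** Choose $b$ with $2b^{-\kappa}<\theta$. By continuity, there is an $a>0$ with

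$$(2a+1)^{-\kappa}+(a^2+b^2)^{-\kappa/2}=\theta.$$

The base links are

$$\begin{aligned}s_0&=(-a-1,0),& r_0&=(-a,0),\\ s_1&=(a+1,0),& r_1&=(a,0),\\ s_2&=(0,b),& r_2&=(0,b+1).\end{aligned}$$

Their row sums satisfy $R_0=R_1=\theta$ and $R_2<\theta$.

Let $J_k$ be the $2\times2$ derivative of $(R_0,R_1)$ with respect to a translation of link $k$. Each $J_k$ is invertible. For $J_0$, the gradient of $R_1$ is horizontal and nonzero, while that of $R_0$ has a nonzero vertical component due to $s_2$. The case of $J_1$ is symmetric. The rows of $J_2$ are nonzero multiples of $(a,b)$ and $(-a,b)$.

For an item of $A_k$ with label $x$, translate base link $k$ by

$$\varepsilon J_k^{-1}\big(x-\tfrac16,\ -x-\tfrac16\big)^{\mathsf T}.$$

A triple then has $R_2<\theta$ and

$$(R_0,R_1)=(\theta,\theta)+\varepsilon\big(S-\tfrac12,\ -S-\tfrac12\big)+O(N^2\varepsilon^2).$$

It is independent exactly when $S=0$.

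**Adjustable power.** Choose $a>0$ so that, with $b=a+1$ and $g^2=a^2+ab+b^2$, we have $g^{-\kappa}=\theta/2$. Consider the links

$$s_k=\zeta^k(a+h_k)e^{\mathrm it_k},\qquad r_k=\zeta^k(b+h_k')e^{-\mathrm it_k},$$

where $t_k=O(\delta)$, $h_k=O(\delta^2)$ and $\delta=N\varepsilon$. The base links have $t_k=h_k=h_k'=0$. We determine $h_k'$ near zero by the unit-length condition

$$(1+h_k'-h_k)^2+4(a+h_k)(b+h_k')\sin^2t_k=1.$$

This gives $h_k'=h_k-2ab\,t_k^2+O(\delta^4)$.

For $j=k\pm1$ and $\varphi=t_j+t_k$, the law of cosines gives

$$\|s_jr_k\|^2=g^2+ab\big(\pm\sqrt3\varphi-\tfrac12\varphi^2\big)+(2a+b)h_j+(a+2b)h_k'+O(\delta^3).$$

Taking logarithms, we obtain positive constants $p_1,\dots,p_4$ such that

$$M_{kj}=\frac\theta2\exp\big(\mp p_1\varphi+p_2\varphi^2-p_3h_j-p_4h_k'+O(\delta^3)\big).\tag{4}$$

Define

$$G=\theta^{-2}\sum_{j<k}M_{jk}M_{kj}+\theta^{-3}\big(M_{01}M_{12}M_{20}+M_{10}M_{21}M_{02}\big).$$

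The characteristic polynomial of $M$ shows that $\rho(M)-\theta$ has the same sign as $G-1$. Put

$$W=\sum_kt_k,\qquad U=\sum_{j<k}(t_j+t_k)^2=W^2+\sum_kt_k^2,\qquad H=\sum_k(p_3h_k+p_4h_k').$$

By (4), up to $O(\delta^3)$, the two terms of $G$ equal

$$\tfrac34+\tfrac12(p_2U-H)\qquad\text{and}\qquad\tfrac14\big(1+p_2U-H+2p_1^2W^2\big).$$

Substituting for $h_k'$ gives

$$G=1-c_1\sum_kh_k+c_2\sum_kt_k^2+c_3W^2+O(\delta^3),\qquad c_1,c_3>0.$$

For an item with label $x$, set $t=x\varepsilon$ and $c_1h=c_2t^2+c_3\varepsilon^2/6$. Then

$$G=1+c_3\varepsilon^2\big(S^2-\tfrac12\big)+O(N^3\varepsilon^3).$$

Again, the triple is independent exactly when $S=0$.

**Precision.** In both constructions, every deciding inequality has margin $\Omega(\varepsilon^2)$. We may therefore move each node by a small constant times $\varepsilon^2$. Choose distinct rational senders, and rational unit directions of the form $\pm\big(\frac{1-z^2}{1+z^2},\frac{2z}{1+z^2}\big)$, within this tolerance. This needs $O(\log N)$ bits. The base configurations are fixed, and all quantities above can be computed to this accuracy in polynomial time. ∎

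## References

[1] X. Xu, J. Cao and X.-Y. Li, "ML²S: Minimum length link scheduling under physical interference model," arXiv, 2012.

[2] R. Hoberg and T. Rothvoss, "A logarithmic additive integrality gap for bin packing," *SODA*, 2017.

[3] O. Goussevskaia, Y. A. Oswald and R. Wattenhofer, "Complexity in geometric SINR," *MobiHoc*, 2007.

[4] T. Tonoyan, "On the problem of wireless scheduling with linear power levels," arXiv:1107.4981.

[5] H. Lin and F. Schalekamp, "On the complexity of the minimum latency scheduling problem on the Euclidean plane," arXiv:1203.2725.

[6] O. Goussevskaia, M. M. Halldórsson and R. Wattenhofer, "Algorithms for wireless capacity," arXiv:1203.0536.

[7] M. M. Halldórsson and T. Tonoyan, "Wireless aggregation at nearly constant rate," arXiv:1712.03053.

[8] G. I. Ricardo, J. F. de Rezende and V. C. Barbosa, "Scheduling wireless links in the physical interference model by fractional edge coloring," arXiv:1805.01881.

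[9] G. J. Woeginger, "There is no asymptotic PTAS for two-dimensional vector packing," *Information Processing Letters* 64, 1997.

[10] A. Ray, "There is no APTAS for 2-dimensional vector bin packing: Revisited," arXiv:2104.13362.

[11] M. R. Garey and D. S. Johnson, *Computers and Intractability*, Freeman, 1979.

[12] W. Fernandez de la Vega and G. S. Lueker, "Bin packing can be solved within $1+\varepsilon$ in linear time," *Combinatorica* 1, 1981.

[13] N. Bansal, M. Eliáš and A. Khan, "Improved approximation for vector bin packing," *SODA*, 2016.

[14] G. Anegg, H. Angelidakis and R. Zenklusen, "Simpler and stronger approaches for non-uniform hypergraph matching and the Füredi, Kahn, and Seymour conjecture," arXiv:2009.00697.

[15] T. Ezra, M. Feldman, N. Gravin and Z. G. Tang, "Online stochastic max-weight matching: Prophet inequality for vertex and edge arrival models," *EC*, 2020.

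[16] M. Chlebík and J. Chlebíková, "Hardness of approximation for orthogonal rectangle packing and covering problems," *Journal of Discrete Algorithms* 7, 2009.
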